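# An Almost Integrable Non-Polynomial Activation Function Whose One-Hidden-Layer Networks Are Not Dense in Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks with one hidden layer are dense in $L^1$ on compact sets whenever the activation function is locally integrable and not a polynomial. We show that local integrability cannot be relaxed to any sublinear moment condition, even if only approximation in measure is required. For every nondecreasing $\Phi\ge0$ with $\Phi(u)=o(u)$, we construct a non-polynomial activation function $g$, with $\Phi(|g|)$ locally integrable, such that on a cube of any dimension the only integrable limits in measure of its networks are the constants. No restriction is placed on the number of neurons or on the weights. The function $g$ is also locally in weak $L^1$. Hence the non-polynomial criterion for universal approximation fails in $L^p$ for every $0<p<1$.

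## 1 Introduction

This paper determines how large a measurable activation function may be before being non-polynomial stops guaranteeing universal approximation.

In [1], Chen, Chen and Liu argued that the size of an activation function matters more than its continuity or monotonicity. They proved that bounded sigmoidal functions give uniform approximation, and that sigmoidal functions in $L^p_{\rm loc}$ give approximation in $L^p(K)$ for $K$ compact and $1<p<\infty$. For a general $g\in L^p_{\rm loc}$, their Theorem 3 reduces density in $L^p(K)$ to density on intervals. They also asked whether a size condition is really necessary.

Hornik [2] treated all bounded nonconstant activation functions. Leshno, Lin, Pinkus and Schocken [3] and Hornik [4] showed that, under local boundedness assumptions, only polynomials fail; see also the survey [5]. Their argument needs no more than integrability on an interval, as we recall in Theorem 2. Recent work on unbounded domains [6], [7], [8] also takes place in normed spaces.

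One might expect that no size condition is needed for convergence in measure, the weak notion used in [9], because it ignores large values on small sets. This is true for sigmoidal functions. We prove that it is false in general, and that it fails as soon as the first moment of $g$ is replaced by any sublinear moment. We know of no earlier measurable non-polynomial activation function, of any size, whose networks are not dense in measure.

The closest negative results come from harmonic analysis in $L^p$ with $p<1$. De Leeuw [10] showed that spectral analysis fails for translation-invariant subspaces on the circle. Aleksandrov [11] studied the proper invariant subspaces generated by Cauchy kernels. Those kernels give no obstruction on a bounded interval, since they are smooth and non-polynomial away from their poles. Our function must resist every translation and magnification.

The proof borrows three ideas:

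- the Salem–Zygmund method for lacunary series [12];
- the building of tall thin peaks from many small increments, as in Kahane's smooth singular measures [13];
- Maurey's sampling argument [14].

As in [1], the problem in $\mathbf R^n$ is reduced to the line. The standard inequalities that we use are stated in the Appendix.

**Definition 1.** A *network* with activation function $g:\mathbf R\to\mathbf R$ is a finite sum
$$F(x)=\sum_{i=1}^N c_i\,g(y_i\cdot x+\theta_i),\qquad c_i,\theta_i\in\mathbf R,\quad y_i\in\mathbf R^n .$$
We call $g$ *non-polynomial* if it does not agree almost everywhere with a polynomial. We call it *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

**Definition 2.** Let $K\subset\mathbf R^n$ be bounded and measurable. We say that $F_m\to f$ *in measure* on $K$ if $\int_K\min(1,|F_m-f|)\,dx\to0$. Convergence in $L^p(K)$, for any $p>0$, implies this.

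We write $\bar{\mathbf R}$ for the line with one point at infinity, and $\omega$ for the probability measure $dt/(\pi(1+t^2))$.

## 2 Main Results

**Theorem 1** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(u)=o(u)$ as $u\to\infty$. There is an even, non-polynomial Borel function $g:\mathbf R\to\mathbf R$ with the following properties.*

*(i) For every bounded interval $I$,*
$$\int_I\Phi(|g(t)|)\,dt<\infty,\qquad |\{t\in I:|g(t)|>u\}|=o(1/u)\quad(u\to\infty).$$

*(ii) Let $Q\subset\mathbf R^n$ be a cube, $n\ge1$. If $f\in L^1(Q)$ is a limit in measure on $Q$ of networks with activation function $g$, then $f$ is constant almost everywhere.*

**Proof of Theorem 1.**

For every $\epsilon>0$ there is $C_\epsilon$ with $\Phi(u)\le\epsilon u+C_\epsilon$. Let $\Phi_1$ be the infimum of these affine functions, and replace $\Phi(u)$ by $\Phi_1(u+1)-\Phi_1(1)$. We may thus assume that $\Phi$ is continuous and concave with $\Phi(0)=0$. In particular, $\Phi$ is subadditive.

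We need two lemmas. The first supplies functions that look like Gaussian noise to any fixed number of neurons, however these are placed. Put $\mu_k=2^{10^k}$ and
$$Z_d^L(t)=\sqrt{\frac2L}\sum_{k=dL+1}^{(d+1)L}\cos(2\mu_k\arctan t),\qquad d,L\ge1. \tag{1}$$
We call $k$ a *level*, and the range of $k$ in (1) the $d$-th *block*.

**Lemma 1** *Fix $N$ and $r$. For each $L$ in an infinite set of positive integers, let $\ell_1^L,\dots,\ell_N^L$ be affine functions with positive slopes. Along a subsequence the following holds.*

*Each index $i$ is either* interior, *meaning that $\ell_i^L$ converges to an affine function $\ell_i$ with positive slope, or* degenerate, *meaning that $\ell_i^L$ converges almost everywhere to a constant in $\bar{\mathbf R}$. There are constants $a_{id}\in[-\infty,\infty]$ and centered jointly Gaussian variables $\xi_{id}$, for $i\le N$ and $d\le r$, such that*
$$\Big(x,\ \big(Z_d^L(\ell_i^L(x))\big)_{i,d}\Big)\longrightarrow\Big(x,\ (a_{id}+\xi_{id})_{i,d}\Big)\quad\text{in law}. \tag{2}$$
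*Here $x$ is uniform on $[0,1]$, and the array $(\xi_{id})$ is independent of $x$. Moreover:*

*(a) Variables with different indices $d$ are uncorrelated.*

*(b) For each $i$ and all $d$ but at most one, either $\xi_{id}=0$, or $a_{id}=0$ and $\xi_{id}$ is standard. If $i$ is interior, the second alternative holds for all $d$.*

*(c) If $i$ is interior, then for each $j$ there is $d_{ij}\in\{0,\dots,r+1\}$ such that $\xi_{id}$ and $\xi_{jd}$ are equal for $d<d_{ij}$ and uncorrelated for $d>d_{ij}$. We have $d_{ij}=0$ unless $j$ is interior and $\ell_j=\ell_i$.*

**Proof.** We omit the superscript $L$. If $\ell^L_i(x)=y_ix+\theta_i$, set $z_i=(\mathrm i-\theta_i)/y_i$ and
$$b_i(x)=\frac{y_ix+\theta_i-\mathrm i}{y_ix+\theta_i+\mathrm i}=\frac{p_i(x)}{\overline{p_i(x)}},\qquad p_i(x)=\frac{x-z_i}{1+|z_i|}.$$
Since $\mu_k$ is even, the $k$-th cosine in (1), evaluated at $y_ix+\theta_i$, equals $\operatorname{Re}b_i(x)^{\mu_k}$.

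Along a subsequence, each $p_i$ converges to a nonzero polynomial. If the limit has a nonreal zero, then $i$ is interior. Otherwise $b_i$ tends to a constant almost everywhere, and $i$ is degenerate.

Let $E$ be the finite set of real zeros of these limits. Fix $x_0\in[0,1]\setminus E$, and let $J\subset[0,1]\setminus E$ be any compact interval. Below, $L$ is large, and the positive constants $c,C$ do not depend on $L$ or $k$.

*Slow and fast levels.* Let $U$ be one of the functions $b_i$, $b_ib_j$, $b_i\bar b_j$. Then $U=q/\bar q$, where $q=q_0+q_1x+q_2x^2$ is $p_i$, $p_ip_j$ or $p_i\bar p_j$ respectively. On $J\cup\{x_0\}$ we have $c\le|q|\le C$ and $|U'|\le C$. Define
$$s(U)=\max_{l<m}|\operatorname{Im}(q_m\bar q_l)|.$$
For $x\in J$,
$$|U(x)-U(x_0)|=\frac{2|\operatorname{Im}(q(x)\overline{q(x_0)})|}{|q(x)|\,|q(x_0)|}\le Cs(U). \tag{3}$$
The derivative of $\arg U$ is $2w/|q|^2$, where
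$$w=\operatorname{Im}(q'\bar q)=\operatorname{Im}(q_1\bar q_0)+2\operatorname{Im}(q_2\bar q_0)\,x+\operatorname{Im}(q_2\bar q_1)\,x^2 .$$

Call $k$ *slow* for $U$ if $s(U)\le\mu_k^{-3/2}$, and *fast* for $U$ if $s(U)\ge\mu_k^{-1/2}$. Since $\mu_{k+1}=\mu_k^{10}$, every level after the first non-slow one is fast. For slow $k$, (3) gives
$$|U(x)^{\mu_k}-U(x_0)^{\mu_k}|\le C\mu_k^{-1/2},\qquad x\in J. \tag{4}$$
For fast $k$ and $\varphi\in C^1(J)$ we claim that
$$\Big|\int_J\varphi\,U^{\mu_k}dx\Big|\le C\mu_k^{-1/6}\big(\|\varphi\|_\infty+\|\varphi'\|_\infty\big). \tag{5}$$

To see this, note that the quadratic $w$ has a coefficient of modulus at least $s=s(U)$. So $\{x\in J:|w|\le\tau s\}$ has measure at most $C\sqrt\tau$. The rest of $J$ splits into boundedly many intervals on which $2w/|q|^2$ is monotone and of modulus at least $c\tau s$. By Theorem D, the integral of $U^{\mu_k}$ over any subinterval of $J$ has modulus at most $C\sqrt\tau+C/(\mu_k\tau s)$. Taking $\tau=(\mu_ks)^{-2/3}$ and integrating by parts gives (5).

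*The limit law.* Discard the levels that are neither slow nor fast for some $U$. There are at most $3N^2$ of them, so (1) changes by $O(L^{-1/2})$. By (4), the remaining levels of block $d$ that are slow for $b_i$ contribute $a_{id}^L+o(1)$ on $J$, where the constant $a^L_{id}$ is their contribution at $x_0$. We may assume that $a_{id}^L\to a_{id}\in[-\infty,\infty]$.

Fix real numbers $t_{id}$. For a retained level $k$ in block $d$, put
$$v_k=\sqrt{\frac2L}\sum_{i:\ k\text{ fast for }b_i}t_{id}\operatorname{Re}b_i^{\mu_k}.$$
There are at most $rL$ of these functions, each of size $O(L^{-1/2})$. Therefore
$$\exp\Big(\mathrm i\sum_kv_k\Big)=\prod_k(1+\mathrm iv_k)\cdot\exp\Big(-\frac12\sum_kv_k^2+O(L^{-1/2})\Big). \tag{6}$$
The partial product $\Pi_k=\prod_{l<k}(1+\mathrm iv_l)$ satisfies $|\Pi_k|\le C$ and $|\Pi_k'|\le C\mu_{k-1}$ on $J$. By (5), $|\int_Jv_k\Pi_k|\le C\mu_k^{-1/15}$. Telescoping gives
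$$\int_J\prod_k(1+\mathrm iv_k)\,dx\to|J|. \tag{7}$$

Next we use the identity $2\operatorname{Re}b_i^{\mu}\operatorname{Re}b_j^{\mu}=\operatorname{Re}(b_ib_j)^{\mu}+\operatorname{Re}(b_i\bar b_j)^{\mu}$. Define
$$R_{ijd}^L=\frac1L\sum_k\sum_U\operatorname{Re}U(x_0)^{\mu_k}. \tag{8}$$
Here $k$ runs over the retained levels of block $d$ that are fast for both $b_i$ and $b_j$. For each such $k$, $U$ runs over those of $b_ib_j$ and $b_i\bar b_j$ for which $k$ is slow. These numbers are bounded and do not depend on $J$, so we may assume that $R^L_{ijd}\to R_{ijd}$. By (4), on $J$,
$$\sum_kv_k^2=\sum_{i,j,d}t_{id}t_{jd}R_{ijd}+o(1)+\frac1L\sum_kw_k,$$
where $w_k$ is a combination, with bounded coefficients, of functions $\operatorname{Re}U^{\mu_k}$ for which $k$ is fast. By (5), $|\int_Jw_kw_l|\le C\mu_k^{-1/15}$ for $l<k$. Hence the last term tends to zero in $L^2(J)$.

It follows that the quadratic form above is nonnegative, and (6) and (7) yield
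$$\int_J\exp\Big(\mathrm i\sum_kv_k\Big)dx\to|J|\exp\Big(-\frac12\sum_{i,j,d}t_{id}t_{jd}R_{ijd}\Big).$$
Since $J$ is arbitrary, this proves (2) and (a), with $\mathbb E\,\xi_{id}\xi_{jd}=R_{ijd}$.

*The covariances.* For each $U$, record which of the blocks $1,\dots,r$ contains its first non-slow level. Record $0$ if that level precedes these blocks, and $r+1$ if it follows them or does not exist. We may assume that these records do not depend on $L$.

In the blocks before the one recorded for $b_i$, (8) gives $R_{iid}=0$. In the blocks after it, all levels are fast for $b_i$, so $a_{id}=0$. Comparing the derivatives of $\arg b_i^2$ and $\arg b_i$ at $x_0$ gives $s(b_i^2)\ge c\,s(b_i)$, so these levels are not slow for $b_i^2$. They are slow for $b_i\bar b_i=1$. Thus $R_{iid}=1$.

If $U$ has a nonconstant limit, then $s(U)\ge c$ by (3), and all levels $k>L$ are fast for $U$. When $i$ is interior, this applies to $b_i$ and to every $b_ib_j$. It also applies to $b_i\bar b_j$, unless $j$ is interior and $\ell_j=\ell_i$. This proves (b), and also (c) apart from that last case.

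In the last case, let $d_{ij}$ be the record of $U=b_i\bar b_j$. For $d>d_{ij}$, (8) gives $R_{ijd}=0$. The leading coefficient $q_2$ is now bounded away from zero, so we may let $x\to\infty$ in (3). This gives $|1-U(x_0)|\le Cs(U)$. Hence $U(x_0)^{\mu_k}=1+O(\mu_k^{-1/2})$ at slow levels, and $R_{ijd}=1$ for $d<d_{ij}$. Lemma 1 follows. $\square$

The second lemma is one step of the construction. For an even function $g\in C(\bar{\mathbf R})$, let $V(g,A)$ be the set of functions on $[0,1]$ of the form
$$\kappa+\sum_ic_i\,g(y_ix+\theta_i),\qquad \kappa\in\mathbf R,\quad y_i>0,\quad\sum_i|c_i|\le A,$$
with any finite number of terms. Put
$$\|g\|_*=\int|g|\,d\omega+\sup_{y>0,\ \theta}\ \inf_{\kappa}\|g(y\,\cdot+\theta)-\kappa\|_{L^2[0,1]} .$$

Let $\mathcal T(\eta)$ be the set of functions $\psi(x,u)$ on $[0,1]\times\mathbf R$ that satisfy $|\psi|\le1$, have Lipschitz constant at most $1/\eta$, and vanish for $|u|\ge1/\eta$. This set is compact in the uniform norm. Call $\psi$ *balanced* if $\int_0^1\psi(x,u)\,dx=0$ for all $u$. Write
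$$\langle F,\psi\rangle=\int_0^1\psi(x,F(x))\,dx,\qquad H(g,A;\psi)=\sup_{F\in V(g,A)}\langle F,\psi\rangle .$$
Taking $F$ to be a large constant shows that $H\ge0$.

**Lemma 2** *For $\Omega\ge1$ and $0<\eta\le\frac12$ there is $A=A(\Omega,\eta)\ge1/\eta$ with the following property. Let $g\in C(\bar{\mathbf R})$ be even, with $\|g\|_*\le\Omega$. Then there is $\Omega'\ge1$ such that, for every $B\ge1$, some even $\tilde g\in C(\bar{\mathbf R})$ with $\|\tilde g\|_*\le\Omega'$ satisfies:*

*(a) $\int\Phi(|\tilde g-g|)\,d\omega\le\eta$, and $\omega(|\tilde g-g|>u)\le\eta/u$ for all $u>0$;*

*(b) for all $F\in V(\tilde g,B)$ and $\psi\in\mathcal T(\eta)$,*
$$\langle F,\psi\rangle\le H(g,A;\psi)+6\eta;$$

*(c) for all $F\in V(\tilde g,B)$ and balanced $\psi\in\mathcal T(\eta)$,*
$$\langle F,\psi\rangle\le\eta\int_0^1\min(|F|,A)\,dx+6\eta .$$

It is essential that neither $A$ nor $\Omega'$ depends on $B$. The idea is to multiply $g$ by a factor that has mean zero but equals $1$ outside a small set, and then to add noise. Many small weights average the factor to zero and so erase $g$. Too many large weights make the noise visible.

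**Proof.** *Step 1. The constants.* Let $C_0$ be the constant of Theorem A, and set
$$M_0=C_0^2\eta^{-4},\qquad\lambda=16\,\Omega(1+M_0)\eta^{-2},\qquad\epsilon=\frac{\eta}{4(\Omega+\lambda)} .$$
Choose $C_\epsilon$ with $\Phi(u)\le\epsilon u+C_\epsilon$. Choose $\beta\in(0,1]$ with $\Phi(\beta)<\eta/2$ and $3\beta<\eta/2$. Choose $m\ge2$ with
$$2C_\epsilon/m^2<\eta/4,\qquad 15(\Omega+\lambda)/m<\eta/2 .$$

Let $\nu$ be the measure with density $1/(m(m+u)^2)$ on $(0,S]$, where $S$ is determined by $\int u\,d\nu=1$. Such an $S$ exists because the corresponding integral over $(0,\infty)$ diverges. The total mass $|\nu|$ is at most $m^{-2}$. With $\xi$ a standard Gaussian variable, put
$$v=\int u^2d\nu,\qquad\gamma=\mathbb E\tanh^2\xi,\qquad\Lambda=\frac{\lambda^2v}{2\beta^2\gamma},\qquad A=\frac{\max(1,2\Lambda M_0)}{\eta}.$$
Apart from the fixed function $\Phi$, all these numbers depend only on $\Omega$ and $\eta$.

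*Step 2. The function $\tilde g$.* For an integer $D\ge1$, let $h:[-\infty,\infty]\to[0,S]$ be the continuous nondecreasing function for which $h(\xi)$ has law $(1-|\nu|/D)\delta_0+\nu/D$. Then
$$\mathbb Eh(\xi)=1/D,\qquad\mathbb Eh(\xi)^2=v/D,\qquad\Pr(h(\xi)=0)\ge\tfrac12 .$$
Define
$$\tilde g=g\,(1-P)+\lambda P'+\beta\,\Xi, \tag{9}$$
where
$$P=\sum_{d=1}^Dh(Z^L_{3d-2}),\qquad P'=\sum_{d=1}^Dh(Z^L_{3d-1}),\qquad\Xi=\frac1{\sqrt D}\sum_{d=1}^D\tanh Z^L_{3d}.$$
This function is even, lies in $C(\bar{\mathbf R})$, and is bounded uniformly in $L$. We shall fix $D$ in Step 5 and then take $L$ large. Lemma 1 is always used with $r=3D$.

*Step 3. Property (a).* Apply Lemma 1 to the single function $\ell(x)=T(2x-1)$, and then let $T\to\infty$. This shows that, when $t$ has law $\omega$, the variables $Z_d^L(t)$ converge in law, jointly with $t$, to independent standard Gaussians that are independent of $t$. In this step $P,P',\Xi$ denote the limit variables, and $\Delta=-g(t)P+\lambda P'+\beta\Xi$.

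We have $\mathbb EP=1$, $\Pr(P\ne0)\le m^{-2}$ and $\mathbb E|\Xi|\le1$. Subadditivity and Jensen's inequality give
$$\mathbb E\Phi(|\Delta|)\le\Phi(\beta)+\epsilon(\Omega+\lambda)+2C_\epsilon/m^2<\eta .$$

We also have $\Pr(P>u)\le5/(mu)$ for all $u>0$. For $u<2$ this follows from $\Pr(P\neq0)\le m^{-2}$. For $u\ge2$, some summand exceeds $u$ with probability at most $1/(mu)$. The sum of the summands not exceeding $u$ has mean at most $1$ and variance at most $u/m$. By Chebyshev's inequality, it exceeds $u$ with probability at most $4/(mu)$.

Conditioning on $t$, we obtain
$$\sup_{u>0}u\Pr(|\Delta|>u)\le15(\Omega+\lambda)/m+3\beta<\eta .$$
The functions $\tilde g-g$ are uniformly bounded and converge in law to $\Delta$. Hence, for each $D$, (a) holds for all large $L$.

*Step 4. The bound $\Omega'$.* Put $\Gamma=\|g\|_\infty$. By Step 3, $\lim_L\int|\tilde g|\,d\omega\le2\Gamma+\lambda+1$.

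Now apply Lemma 1 with $N=1$ to any sequence $\ell^L$. Along a subsequence, $\tilde g(\ell^L(x))$ converges in law. In the interior case, the limit has $L^2$-norm at most
$$\Gamma\sqrt v+\lambda(1+\sqrt v)+1 .$$
In the degenerate case, $g(\ell^L(x))$ tends to a constant, so the limit is a constant plus $3D$ independent terms. By Lemma 1(b), all but one of these terms are either constant or evaluated at a standard Gaussian. The remaining term is bounded by $(\Gamma+\lambda)S+1$. So the variance of the limit is at most
$$(\Gamma^2+\lambda^2)v+1+\big((\Gamma+\lambda)S+1\big)^2 .$$
None of these bounds involves $D$. Hence there is $\Omega'\ge1$, independent of $D$, such that for each $D$ we have $\|\tilde g\|_*\le\Omega'$ for all large $L$.

*Step 5. Reduction to independent variables.* Given $B$, fix an integer $N\ge(B\Omega')^2\eta^{-4}$. Then fix $D\ge4B^2$ with
$$N^2B\Big(\frac{2\Gamma+\lambda}{D}+\frac1{\sqrt D}\Big)\le\eta^2. \tag{10}$$

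Apply Theorem C to the neurons of $\tilde g$ with their means subtracted. It shows that each $F\in V(\tilde g,B)$ is within $\eta^2$, in $L^2[0,1]$, of an element of $V(\tilde g,B)$ with $N$ neurons. It therefore suffices to prove (b) and (c) for such elements and all large $L$, with $4\eta$ in place of $6\eta$.

Suppose that one of these two inequalities fails for infinitely many $L$, for some $F_L$ and $\psi_L$. Pass to a subsequence along which Lemma 1 applies, the coefficients converge to numbers $c_i$, and $\psi_L\to\psi$ uniformly. The constant terms are bounded, since otherwise $\langle F_L,\psi_L\rangle=0$ for some of these $L$. So we may assume that they converge to some $\kappa$.

Let $e_i$ be the limit of $g\circ\ell_i^L$. It equals $g\circ\ell_i$ for interior $i$, and it is constant for degenerate $i$. By (2), $(x,F_L(x))$ converges in law to $(x,F_\infty(x))$, where, with $\zeta_{id}=a_{id}+\xi_{id}$,
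$$F_\infty(x)=\kappa+\sum_{i=1}^Nc_i\sum_{d=1}^D\Big[e_i(x)\Big(\frac1D-h(\zeta_{i,3d-2})\Big)+\lambda h(\zeta_{i,3d-1})+\frac{\beta}{\sqrt D}\tanh\zeta_{i,3d}\Big].$$

Let $W$ be the sum of $\kappa$ and all terms with degenerate $i$. It does not depend on $x$. By Lemma 1(a) and (c), it is independent of the Gaussian variables with interior indices.

Call $d$ *exceptional* if $\{3d-2,3d-1,3d\}$ contains one of the numbers $d_{ij}$. There are at most $N^2$ such $d$. Let $F^0$ be obtained from $F_\infty$ by deleting the terms with interior $i$ and exceptional $d$. By (10),
$$\mathbb E|F_\infty-F^0|\le\eta^2. \tag{11}$$

For each remaining $d$, Lemma 1(c) divides the interior indices into classes. The members of a class share the same $e_i$ and the same three Gaussian variables, and different classes have independent variables. Let $\alpha$ run over the pairs consisting of such a $d$ and one of its classes. Let $C_\alpha$ be the sum of the $c_i$ over the class, so that $|C_\alpha|\le B$. Then $F^0=W+X+Y$, where
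$$X(x)=\sum_\alpha C_\alpha e_\alpha(x)\Big(\frac1D-h_\alpha\Big),\qquad Y=\sum_\alpha\lambda C_\alpha h'_\alpha+\sum_\alpha\frac{\beta C_\alpha}{\sqrt D}\,\tau_\alpha .$$
Here $h_\alpha,h_\alpha'$ are copies of $h(\xi)$, and $\tau_\alpha$ is a copy of $\tanh\xi$. All these variables, together with $W$ and $x$, are independent.

We shall prove that
$$\mathbb E\langle F^0,\psi\rangle\le H(g,A;\psi)+2\eta, \tag{12}$$
and, for balanced $\psi$, that
$$\mathbb E\langle F^0,\psi\rangle\le\eta\,\mathbb E\min(|F^0|,A)+2\eta. \tag{13}$$
By (11), the same inequalities then hold for $F_\infty$ with $3\eta+\eta^3<4\eta$ in place of $2\eta$. This contradicts the choice of $F_L$ and $\psi_L$.

*Step 6. The size of the noise.* List the independent summands of $Y$, of both kinds, as $Y_1,Y_2,\dots$. Let $Y_l^s$ be the difference between $Y_l$ and an independent copy, and put
$$M=\sum_l\mathbb E\min(1,|Y_l^s|^2).$$
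If $M\ge M_0$, then Theorem A, applied conditionally on $x,W,X$, gives $\Pr(|F^0|\le1/\eta)\le\eta$. Both (12) and (13) follow. Assume from now on that $M<M_0$.

Let $\rho$ be $1/D$ times the sum, over $\alpha$ with $C_\alpha\ne0$, of the images of $\nu$ under $u\mapsto\lambda|C_\alpha|u$. Since $\Pr(h'_\alpha=0)\ge\frac12$, considering the event that exactly one of two copies of $h'_\alpha$ vanishes gives
$$\int\min(1,u^2)\,d\rho\le M_0,\qquad\rho((u,\infty))\le\sum_l\Pr(|Y_l^s|>u). \tag{14}$$
Since $D\ge4B^2$, the symmetrized summands of the second kind are bounded by $1$. Their contribution to $M$ is therefore $2\beta^2\gamma D^{-1}\sum_\alpha C_\alpha^2$. It follows that
$$\int u^2\,d\rho=\frac{\lambda^2v}{D}\sum_\alpha C_\alpha^2\le\Lambda M_0. \tag{15}$$

*Step 7. Proof of (12).* Let $h_\alpha^+=h_\alpha$ if $\lambda|C_\alpha|h_\alpha>1$, and $h_\alpha^+=0$ otherwise. Put $h_\alpha^-=h_\alpha-h_\alpha^+$. Let $e^\circ_\alpha=e_\alpha-\int_0^1e_\alpha$, so that $\|e_\alpha^\circ\|_2\le\Omega$. Define
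$$X^\pm(x)=\sum_\alpha C_\alpha e_\alpha^\circ(x)\,(\mathbb Eh_\alpha^\pm-h_\alpha^\pm).$$
Since $\mathbb Eh_\alpha=1/D$, we have $F^0=W_1+X^++X^-$, where the random variable $W_1$ does not depend on $x$.

The summands of $X^-$ are independent and centered. By (14),
$$\mathbb E\|X^-\|_2^2\le\frac{\Omega^2}{\lambda^2}\int_{u\le1}u^2d\rho\le\frac{\Omega^2M_0}{\lambda^2}\le\eta^4 .$$
Consequently
$$\mathbb E\langle F^0,\psi\rangle\le\mathbb E\langle W_1+X^+,\psi\rangle+\eta. \tag{16}$$

The coefficient sum $G=\sum_\alpha|C_\alpha|\,|\mathbb Eh_\alpha^+-h_\alpha^+|$ of $X^+$ satisfies
$$\mathbb EG\le\frac2\lambda\int_{u>1}u\,d\rho. \tag{17}$$
By (15), this is at most $2\Lambda M_0\le\eta A$. Thus $W_1+X^+\in V(g,A)$ with probability at least $1-\eta$. Now (12) follows from (16).

*Step 8. Proof of (13).* For $u\ge1$, the sum $\Sigma=\sum_l\Pr(|Y_l^s|>u)$ is at most $M_0$. By independence and Theorem B,
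$$\frac{\Sigma}{1+M_0}\le1-e^{-\Sigma}\le\Pr\big(\max_l|Y_l^s|>u\big)\le2\Pr\Big(\Big|\sum_lY_l^s\Big|>u\Big).$$
The last expression is at most $4\Pr(|Y+t|>u/2)$ for every real $t$. Take $t=W+X(x)$, which is independent of $Y$, and use (14). This gives
$$\rho((u,\infty))\le4(1+M_0)\Pr(|F^0|>u/2),\qquad u\ge1 .$$
By (15) we also have $\int_A^\infty\rho((u,\infty))\,du\le\Lambda M_0/A\le1$. Hence
$$\int_{u>1}u\,d\rho=\rho((1,\infty))+\int_1^\infty\rho((u,\infty))\,du\le1+8(1+M_0)\,\mathbb E\min(|F^0|,A).$$

If $\psi$ is balanced, then $\langle W_1,\psi\rangle=0$. So (17) and the choice of $\lambda$ give
$$\mathbb E\langle W_1+X^+,\psi\rangle\le\frac\Omega\eta\,\mathbb EG\le\eta\big(1+\mathbb E\min(|F^0|,A)\big).$$
Together with (16), this is (13). Lemma 2 follows. $\square$

**Completion of the proof of Theorem 1.**

*Construction of $g$.* Choose an even $g_0\in C(\bar{\mathbf R})$ that takes each of the values $0$ and $3$ on a set of $\omega$-measure at least $\frac13$. Put $\Omega_0=\max(1,\|g_0\|_*)$ and $\eta_1=\frac1{10}$.

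Suppose that $g_{j-1}$, $\Omega_{j-1}\ge\|g_{j-1}\|_*$ and $\eta_j$ are known. We use Lemma 2 in the following order.

1. Put $A_j=A(\Omega_{j-1},\eta_j)$, and let $\Omega_j$ be the number $\Omega'$ belonging to $g_{j-1}$.
2. Put $\eta_{j+1}=1/(10A_j)$ and $A_{j+1}=A(\Omega_j,\eta_{j+1})$.
3. Let $g_j$ be the function $\tilde g$ obtained from $g_{j-1}$ with $B=A_{j+1}$.

Since $A_j\ge1/\eta_j$, we have $\eta_{j+1}\le\eta_j/10$. Thus $\eta_j\le10^{-j}$ and $A_j\to\infty$.

By Lemma 2(a), $\omega(|g_j-g_{j-1}|>2^{-j})\le5^{-j}$. So $g_j$ converges to a finite limit almost everywhere. Let $g$ be this limit, and put $g=0$ elsewhere. Then $g$ is even and Borel. Moreover $|g-g_0|\le1$ outside a set of $\omega$-measure at most $\frac14$, so $g$ is not almost everywhere constant.

*Property (i).* Subadditivity and Fatou's lemma give $\int\Phi(|g|)\,d\omega<\infty$. For every $J$ and $u>0$,
$$u\,\omega(|g-g_J|>u)\le u\sum_{j>J}\omega(|g_j-g_{j-1}|>2^{-j}u)\le\sum_{j>J}5^{-j}.$$
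As each $g_J$ is bounded, $\omega(|g|>u)=o(1/u)$. This proves (i).

*Property (ii) on $[0,1]$.* Fix $j$ and a balanced $\psi\in\mathcal T(\eta_j)$. Put
$$\Psi(x,u)=\psi(x,u)+\eta_j\big(A_j-\min(|u|,A_j)\big).$$
Lemma 2(c) says that
$$H(g_j,A_{j+1};\Psi)\le\eta_jA_j+6\eta_j .$$
The function $\Psi/(2\eta_jA_j)$ belongs to $\mathcal T(1/A_j)$, and hence to $\mathcal T(\eta_l)$ for all $l>j$. For such $l$, Lemma 2(b) gives
$$H(g_l,A_{l+1};\Psi)\le H(g_{l-1},A_l;\Psi)+12\,\eta_jA_j\,\eta_l .$$
Since $\sum_{l>j}\eta_l\le1/(9A_j)$, we conclude that
$$H(g_l,A_{l+1};\Psi)\le\eta_jA_j+8\eta_j\qquad\text{for all }l\ge j. \tag{18}$$

Let $F$ be any network on $[0,1]$ with activation function $g$. Neurons with zero weight form a constant term. Since $g$ is even, the other weights may be taken positive. Replace $g$ by $g_l$ in these other neurons. The resulting functions converge to $F$ almost everywhere, and they belong to $V(g_l,A_{l+1})$ for large $l$. By (18) and bounded convergence,
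$$\langle F,\psi\rangle\le8\eta_j+\eta_j\int_0^1\min(|F|,A_j)\,dx. \tag{19}$$

Both sides of (19) are continuous under convergence in measure. So if $f\in L^1[0,1]$ is a limit in measure of networks, then
$$\langle f,\psi\rangle\le\eta_j(8+\|f\|_1).$$
Keep $\psi$ fixed and let $j\to\infty$, and then replace $\psi$ by $-\psi$. We find that $\langle f,\psi\rangle=0$. In particular,
$$\int_0^1T(x)\,\chi(f(x))\,dx=0$$
for every Lipschitz $T$ of mean zero and every compactly supported Lipschitz $\chi$. Thus $\chi\circ f$ is almost everywhere constant for each such $\chi$. Countably many such $\chi$ separate the points of $\mathbf R$, so $f$ is almost everywhere constant.

The function $g$ is itself a network. If it agreed almost everywhere with a polynomial, that polynomial would therefore be constant, which we have excluded. So $g$ is non-polynomial.

*Property (ii) in $\mathbf R^n$.* By an affine change of variables, assume that $Q=[0,1]^n$. Pass to a sequence of networks that converges to $f$ almost everywhere. On almost every segment parallel to a coordinate axis, $f$ is integrable, and the networks restrict to one-dimensional networks converging to $f$ almost everywhere. So $f$ is almost everywhere constant on almost every such segment. Its distributional gradient therefore vanishes, and $f$ is constant. This completes the proof of Theorem 1. $\square$

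**Corollary 1** *The function $g$ of Theorem 1 belongs to $L^p_{\rm loc}(\mathbf R)$ for every $0<p<1$. On no bounded set $K\subset\mathbf R^n$ of positive measure is the coordinate function $x_1$ a limit in measure of its networks. In particular, the networks are not dense in $L^p(K)$ for any $0<p<1$.*

**Proof.** The first statement follows from the tail bound in Theorem 1(i).

By Theorem 1(ii), there is $\epsilon_0>0$ such that $\int_0^1\min(1,|F(x)-x|)\,dx\ge\epsilon_0$ for all one-dimensional networks $F$. By the Lebesgue density theorem, some cube $Q=a+[0,\delta]^n$ satisfies $|Q\setminus K|\le\epsilon_0|Q|/2$. Put $f(x)=(x_1-a_1)/\delta$. Fubini's theorem gives, for every network $F$,
$$\int_K\min(1,|F-f|)\,dx\ge\epsilon_0|Q|-|Q\setminus K|\ge\epsilon_0|Q|/2 .$$
The limits of networks form a linear space containing the constants. Since $f$ is not in this space, neither is $x_1$. $\square$

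To show that Theorem 1 is sharp, we record the positive result. Its proof is not new: part (a) is the argument of [3] and [4], and part (b) follows [1] and [9].

**Theorem 2** *Let $g:\mathbf R\to\mathbf R$ be measurable. Suppose that either*

*(a) $g$ is integrable and non-polynomial on some open interval $I$, or*

*(b) $g$ is sigmoidal.*

*Then its networks are dense in measure on every bounded measurable $K\subset\mathbf R^n$.*

**Proof.** We may take $K$ to be a cube. The constants are networks in both cases.

(a) Let $\varphi\in C_c^\infty(I)$. For small $y\ne0$, the map $\theta\mapsto g(y\cdot x+\theta)$ is continuous from the support of $\varphi$ into $L^1(K)$. Hence the function
$$x\mapsto\int g(y\cdot x+\theta)\varphi(\theta)\,d\theta=\int g(t)\varphi(t-y\cdot x)\,dt$$
is an $L^1(K)$-limit of networks. So are its derivatives with respect to $y$ at $y=0$, which are $(-x)^\alpha\int g\,\varphi^{(|\alpha|)}dt$. Since $g$ is non-polynomial on $I$, for each multi-index $\alpha$ this integral is nonzero for some $\varphi$. Thus every polynomial is a limit of networks, and polynomials are dense in measure.

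(b) For $y\neq0$, the function $g(\lambda(y\cdot x-a))$ tends almost everywhere to the indicator of $\{y\cdot x>a\}$ as $\lambda\to\infty$. Combinations of these indicators approximate $\cos(y\cdot x)$ and $\sin(y\cdot x)$ uniformly on $K$. Trigonometric polynomials are dense in measure. $\square$

Theorems 1 and 2 together locate the threshold.

**Corollary 2** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, and suppose that $\Phi(u)/u$ has a limit in $[0,\infty]$ as $u\to\infty$. Let $K\subset\mathbf R^n$ be bounded and of positive measure. The following are equivalent.*

*(a) Every measurable non-polynomial $g$ with $\Phi(|g|)\in L^1_{\rm loc}$ has networks that are dense in measure on $K$.*

*(b) $\lim_{u\to\infty}\Phi(u)/u>0$.*

*In particular, for $\Phi(u)=u^p$ with $p>0$, statement (a) holds exactly when $p\ge1$.*

**Proof.** If (b) holds, every such $g$ is locally integrable. It is non-polynomial on some bounded interval, so Theorem 2 applies. If (b) fails, Theorem 1 and Corollary 1 give a counterexample to (a). $\square$

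**Remark.** By Theorem 2(a), an activation function that fails must be non-integrable on every interval on which it is not a polynomial. An isolated pole need not prevent even uniform approximation. The remark after Theorem 1 of [1] proposes as a counterexample the sigmoidal function with $\sigma(x)=|x|^{-1}+\mathbf 1_{\{x>0\}}$ for $x\ne0$ and $\sigma(0)=0$. However,
$$2\sigma(2x)-\sigma(x)=\mathbf 1_{\{x>0\}},$$
which is a bounded sigmoidal function. So the conclusion of Theorem 1 of [1] does hold for this $\sigma$.

## 3 Conclusion

The table compares Theorem 1 with earlier results for one hidden layer. All activation functions are assumed measurable.

| Source | Activation function | Approximation | Dense? |
|---|---|---|---|
| [9] | Monotone sigmoidal | In measure | Yes |
| [2] | Bounded, nonconstant | $L^p(K)$, $1\le p<\infty$ | Yes |
| [1] | Sigmoidal, in $L^p_{\rm loc}$ | $L^p(K)$, $1<p<\infty$ | Yes |
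| [3], [4] | Locally bounded, non-polynomial | $L^p(K)$, $1\le p<\infty$ | Yes |
| Theorem 2 (known arguments) | Sigmoidal, or non-polynomial in $L^1_{\rm loc}$ | In measure | Yes |
| Theorem 1 | Non-polynomial, with local tails $o(1/u)$ and $\Phi(\lvert g\rvert)\in L^1_{\rm loc}$ for a prescribed $\Phi=o(u)$ | In measure, or $L^p(K)$ with $p<1$ | Not always |

Our counterexample is not explicit, since the block lengths $L$ come from a compactness argument. We do not know whether it also fails with two or more hidden layers.

## Appendix

**Theorem A** (Kolmogorov–Rogozin inequality in Esseen's form; [15, Chapter 2]). *There is an absolute constant $C_0$ with the following property. Let $Y_1,\dots,Y_k$ be independent real random variables, and let $Y_l^s$ be the difference between $Y_l$ and an independent copy. Then, for $R\ge1$,*
$$\sup_{t\in\mathbf R}\Pr\Big(\Big|\sum_lY_l-t\Big|\le R\Big)\le C_0R\Big(\sum_l\mathbb E\min(1,|Y_l^s|^2)\Big)^{-1/2}.$$

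**Theorem B** (Lévy; [16, Chapter 2]). *For independent symmetric real random variables $Y_1,\dots,Y_k$ and $u>0$,*
$$\Pr\big(\max_l|Y_l|>u\big)\le2\Pr\Big(\Big|\sum_lY_l\Big|>u\Big).$$

**Theorem C** (Maurey; [14]). *Let $F=\sum_ic_ie_i$ be a finite sum in a Hilbert space, with $\|e_i\|\le\Omega$ and $\sum_i|c_i|\le B$. For every $N\ge1$ there are coefficients $c_i'$, at most $N$ of them nonzero, such that*
$$\sum_i|c_i'|\le B,\qquad\Big\|F-\sum_ic_i'e_i\Big\|\le\frac{B\Omega}{\sqrt N}.$$

**Theorem D** (van der Corput; [17, Chapter VIII]). *Let $\phi$ be smooth and real on $[a,b]$, with $\phi'$ monotone and $|\phi'|\ge\delta>0$. Then, for an absolute constant $C$,*
$$\Big|\int_a^be^{\mathrm i\phi(x)}dx\Big|\le\frac C\delta .$$
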